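# A Short Coupling Proof of Bootstrap Consistency for the Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee and Lahiri (2011) showed that the residual bootstrap estimates the distribution of the Lasso consistently, with probability 1, once it is centered at a thresholded estimator. We give a short, self-contained proof of their theorem. Subtracting the optimality conditions of two Lasso problems yields a deterministic inequality, and a coupling of the errors turns it into a bound on the distance between the bootstrap and sampling distributions. The proof uses no central limit theorem, no weak convergence of processes, and no argmin theorem. It needs fewer assumptions than the original and gives convergence in the Mallows metric, from which consistency of the bootstrap bias and variance estimators follows.

KEY WORDS: Coupling; Mallows metric; Penalized regression; Residual bootstrap; Thresholding.

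## 1. INTRODUCTION

Suppose that we observe

$$y_i=\mathbf x_i'\boldsymbol\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $\mathbf x_1,\mathbf x_2,\dots$ are nonrandom vectors of a fixed dimension $p$, the vector $\boldsymbol\beta\in\mathbb R^p$ is unknown, and the errors are independent and identically distributed (iid). For a penalty $\lambda_n\ge0$, the Lasso estimator of Tibshirani (1996) is

$$\hat{\boldsymbol\beta}_n=\operatorname*{argmin}_{\mathbf u\in\mathbb R^p}\ \sum_{i=1}^n(y_i-\mathbf x_i'\mathbf u)^2+\lambda_n\sum_{j=1}^p|u_j|. \tag{1.2}$$

Knight and Fu (2000) found the limit law of $\mathbf T_n=\sqrt n(\hat{\boldsymbol\beta}_n-\boldsymbol\beta)$. The ordinary residual bootstrap can fail to reproduce this law when $\boldsymbol\beta$ has a zero component (Chatterjee and Lahiri 2010). Chatterjee and Lahiri (2011), referred to below as CL, repaired the method by thresholding $\hat{\boldsymbol\beta}_n$ before resampling. Their main result, theorem 1 of CL, is that the modified bootstrap is strongly consistent for every $\boldsymbol\beta$.

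The proof in CL shows that the bootstrap and sampling distributions have the same limit. It has five ingredients:

- (a) an almost sure bound on $\mathbf T_n$, taken from Chatterjee and Lahiri (2010);
- (b) control of the second and third moments of the residuals, using the Marcinkiewicz–Zygmund law;
- (c) a conditional central limit theorem, obtained from the Berry–Esseen theorem;
- (d) weak convergence of the bootstrap criterion function as a process, and then of its minimizer;
- (e) the limit theorem of Knight and Fu for $\mathbf T_n$.

Here we compare the two distributions directly, at the same $n$. Ingredient (a) is proved in a few lines. Ingredients (b)–(e) are replaced by one deterministic inequality, the $L^2$ convergence of sample quantile functions, and a variance calculation. The probabilistic results we take for granted are Kolmogorov's maximal inequality, the Borel–Cantelli lemma, the strong law of large numbers, and the Glivenko–Cantelli theorem.

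The argument builds on several earlier ideas. Its plan is the one Freedman (1981) used for least squares: pair each residual with its error, and work in the metric of Mallows (1972). Our Lemma 2(ii) is a known fact about that metric (Bickel and Freedman 1981, sec. 8), which we reprove for completeness. Freedman's plan has been applied to refitting after Lasso selection (Liu and Yu 2013) and to ridge regression (Lopes 2014). Subtracting optimality conditions is the classical way to show that a proximal map is nonexpansive (Moreau 1965), and Lipschitz dependence of the Lasso on the response is well known (Tibshirani and Taylor 2012; Berk, Brugiapaglia, and Hoheisel 2023). That the localized penalty depends on $\boldsymbol\beta$ only through its signs goes back to Knight and Fu (2000).

For the Lasso itself, the closest work is that of Zhou (2014) and Zhou and Min (2017), who also avoid limit laws and who allow $p>n$. The first article gives nonasymptotic bounds for plug-in estimates of the sampling distribution. The second treats a parametric bootstrap for the group Lasso by feeding one error vector into two problems. Its conclusions hold in probability, for Gaussian or sub-Gaussian errors. Das and Lahiri (2019) obtain almost sure consistency for a perturbation bootstrap, again by way of limit laws and argmin theory. Our contribution is the inequality in Lemma 1(ii), in a form that lets Freedman's plan deliver the full theorem of CL.

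Section 2 describes the bootstrap method and the idea of the proof. Section 3 states the results, and Section 4 proves them.

## 2. THE MODIFIED BOOTSTRAP METHOD

### 2.1 Background and Notation

Let $\{a_n\}$ be positive thresholds satisfying

$$a_n\to0\qquad\text{and}\qquad\frac{\log n}{\sqrt n\,a_n}\to0. \tag{2.1}$$

The method of CL starts from the thresholded estimator $\tilde{\boldsymbol\beta}_n$ and its residuals,

$$\tilde\beta_{n,j}=\hat\beta_{n,j}\,\mathbf 1(|\hat\beta_{n,j}|\ge a_n),\qquad r_i=y_i-\mathbf x_i'\tilde{\boldsymbol\beta}_n,\qquad \bar r_n=\frac1n\sum_{i=1}^nr_i.$$

One draws $e_1^{**},\dots,e_n^{**}$ with replacement from $r_1-\bar r_n,\dots,r_n-\bar r_n$ and solves (1.2) with the responses $\mathbf x_i'\tilde{\boldsymbol\beta}_n+e_i^{**}$. Call the solution $\boldsymbol\beta_n^{**}$, and put $\mathbf T_n^{**}=\sqrt n(\boldsymbol\beta_n^{**}-\tilde{\boldsymbol\beta}_n)$. We write $G_n$ for the law of $\mathbf T_n$ and $\tilde G_n$ for the conditional law of $\mathbf T_n^{**}$ given the errors. Conditional means and variances are denoted by $\mathbf E_*$ and $\mathbf{Var}_*$.

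### 2.2 A Common Representation

For $\mathbf b\in\mathbb R^p$ and $\mathbf z\in\mathbb R^n$, let $\hat{\mathbf b}$ solve (1.2) with the responses $\mathbf x_i'\mathbf b+z_i$, and define

$$\mathbf t_n(\mathbf b,\mathbf z)=\sqrt n(\hat{\mathbf b}-\mathbf b),\qquad \mathbf w_n(\mathbf z)=\frac1{\sqrt n}\sum_{i=1}^n\mathbf x_iz_i. \tag{2.2}$$

Then $\mathbf T_n=\mathbf t_n(\boldsymbol\beta,\boldsymbol\epsilon)$ and $\mathbf T_n^{**}=\mathbf t_n(\tilde{\boldsymbol\beta}_n,\mathbf e^{**})$, so we must compare two values of one map.

Lipschitz continuity of the Lasso in the response does not suffice for this. It leaves a term of size $\sqrt n\|\tilde{\boldsymbol\beta}_n-\boldsymbol\beta\|$, which does not tend to zero in general. The term can be avoided when the two centers have the same signs. At a zero coordinate the two problems then have the same convex penalty, which can only pull their solutions together. At a nonzero coordinate the two penalties have the same slope, unless an estimate moves as far as zero. Lemma 1(ii) makes this precise.

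## 3. MAIN RESULTS

### 3.1 Consistency of the Bootstrap Distribution

Let $\mathbf C_n=n^{-1}\sum_{i=1}^n\mathbf x_i\mathbf x_i'$, and let $\|\cdot\|$ be the Euclidean norm. The Mallows distance $d_2(\mu,\nu)$ between two laws on $\mathbb R^p$ is the infimum of $(\mathbf E\|\mathbf Y-\mathbf Z\|^2)^{1/2}$ over all pairs with $\mathbf Y\sim\mu$ and $\mathbf Z\sim\nu$. The Prohorov distance $\varrho(\mu,\nu)$ is the infimum of those $\delta>0$ for which $\mu(B)\le\nu(B^\delta)+\delta$ and $\nu(B)\le\mu(B^\delta)+\delta$ for all Borel sets $B$. Here $B^\delta$ is the open $\delta$-neighborhood of $B$.

**Theorem 1 (Strong Consistency).** Let $\{a_n\}$ satisfy (2.1), and assume the following.

(A.1) $K\equiv\sup_n\operatorname{tr}(\mathbf C_n)<\infty$, and for some $\eta>0$ the smallest eigenvalue of $\mathbf C_n$ is at least $\eta$ for all large $n$.

(A.2) $\lambda_n=O(\sqrt n)$.

(A.3) The errors are iid with mean zero and variance $\sigma^2\in(0,\infty)$.

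Then, for every $\boldsymbol\beta\in\mathbb R^p$, with probability 1,

$$d_2(\tilde G_n,G_n)\to0\qquad\text{and}\qquad\varrho(\tilde G_n,G_n)\to0. \tag{3.1}$$

Theorem 1 of CL is the second assertion in (3.1), under (2.1), (A.3), and the conditions

$$\mathbf C_n\to\mathbf C\ \text{ positive definite},\qquad\lambda_n/\sqrt n\to\lambda_0\in[0,\infty), \tag{3.2}$$

together with $n^{-1}\sum_{i=1}^n\|\mathbf x_i\|^3=O(1)$. Since (3.2) implies (A.1) and (A.2), their theorem is contained in the one above. The third-moment condition on the design is not needed, and $G_n$ need not converge.

*Remark 1.* The null set and the constants in the proof do not depend on $\boldsymbol\beta$. The only property of $\boldsymbol\beta$ that is used is that its nonzero components have modulus at least $2a_n$. Thus (3.1) holds uniformly over the vectors with this property. These vectors have no nonzero components of order $n^{-1/2}$, so there is no conflict with the impossibility results of Leeb and Pötscher (2006).

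### 3.2 Estimation of Bias and Variance

The Mallows metric controls second moments, so the bias and variance estimators need little further work. Under (3.2), let $\mathbf W\sim N(\mathbf 0,\sigma^2\mathbf C)$ and let $\mathbf T_\infty$ minimize

$$\mathbf u'\mathbf C\mathbf u-2\mathbf u'\mathbf W+\lambda_0\sum_{j:\beta_j\ne0}u_j\operatorname{sgn}(\beta_j)+\lambda_0\sum_{j:\beta_j=0}|u_j|.$$

**Corollary 1 (Bias and Variance).** Under the assumptions of Theorem 1, the following hold with probability 1.

(i) $\mathbf E_*(\mathbf T_n^{**})-\mathbf E(\mathbf T_n)\to\mathbf 0$ and $\mathbf{Var}_*(\mathbf T_n^{**})-\mathbf{Var}(\mathbf T_n)\to\mathbf 0$.

(ii) If (3.2) holds as well, then $\tilde G_n$ converges weakly to the law of $\mathbf T_\infty$, and $\mathbf E_*(\mathbf T_n^{**})\to\mathbf E(\mathbf T_\infty)$ and $\mathbf{Var}_*(\mathbf T_n^{**})\to\mathbf{Var}(\mathbf T_\infty)$.

Part (ii) contains theorem 2 of CL. It is the only statement in this article that involves a limit law, and the only one whose proof uses the theorem of Knight and Fu.

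## 4. PROOFS

Put $\ell_n=\lambda_n/(2\sqrt n)$, which is bounded by (A.2). Whenever a Lasso problem appears, $n$ is taken large enough for the eigenvalue bound in (A.1) to hold, so the solution is unique. We write $\|f\|_{L^2}=(\int_0^1f^2)^{1/2}$ for a function on $(0,1)$, and $\|\mathbf Y\|_{L^2}=(\mathbf E\|\mathbf Y\|^2)^{1/2}$ for a random vector.

**Lemma 1.** Let $\mathbf t=\mathbf t_n(\mathbf b,\mathbf z)$, $\mathbf w=\mathbf w_n(\mathbf z)$, $\tilde{\mathbf t}=\mathbf t_n(\tilde{\mathbf b},\tilde{\mathbf z})$, and $\tilde{\mathbf w}=\mathbf w_n(\tilde{\mathbf z})$.

(i) $\eta\|\mathbf t\|\le\|\mathbf w\|+\ell_n\sqrt p$.

(ii) Let $a>0$. Suppose that for each $j$, either $b_j=\tilde b_j=0$, or $b_j$ and $\tilde b_j$ have the same sign and both have modulus at least $a$. Then

$$\eta\|\mathbf t-\tilde{\mathbf t}\|\le\|\mathbf w-\tilde{\mathbf w}\|+\frac{2\ell_n}{\sqrt n\,a}\big(\|\mathbf t\|+\|\tilde{\mathbf t}\|\big). \tag{4.1}$$

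*Proof.* After division by $2\sqrt n$, the first-order condition for the minimizer $\hat{\mathbf b}=\mathbf b+\mathbf t/\sqrt n$ says that there is a vector $\mathbf s$ with

$$\mathbf C_n\mathbf t=\mathbf w-\ell_n\mathbf s,\qquad|s_j|\le1,\qquad s_j\hat b_j=|\hat b_j|\quad(1\le j\le p). \tag{4.2}$$

Since $\eta\|\mathbf t\|\le\|\mathbf C_n\mathbf t\|$, part (i) follows.

For (ii), let $\tilde{\mathbf s}$ be the corresponding vector in the second problem, and put $\mathbf d=\mathbf t-\tilde{\mathbf t}$. We claim that for every $j$,

$$-(s_j-\tilde s_j)\,d_j\le\frac{2(|t_j|+|\tilde t_j|)}{\sqrt n\,a}\,|d_j|. \tag{4.3}$$

There are three cases.

- If $b_j=\tilde b_j=0$, then $s_jt_j=|t_j|$ and $\tilde s_j\tilde t_j=|\tilde t_j|$. The left side equals $s_j\tilde t_j+\tilde s_jt_j-|t_j|-|\tilde t_j|\le0$.
- If $b_j\ne0$ and $|t_j|+|\tilde t_j|<\sqrt n\,a$, then both estimates keep the common sign of $b_j$ and $\tilde b_j$. So $s_j=\tilde s_j$, and the left side is zero.
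- If $b_j\ne0$ and $|t_j|+|\tilde t_j|\ge\sqrt n\,a$, then (4.3) follows from $|s_j-\tilde s_j|\le2$.

Subtract the two versions of (4.2) and take the inner product with $\mathbf d$. By (4.3) and the Cauchy–Schwarz inequality,

$$\eta\|\mathbf d\|^2\le\mathbf d'(\mathbf w-\tilde{\mathbf w})-\ell_n\mathbf d'(\mathbf s-\tilde{\mathbf s})\le\|\mathbf d\|\Big\{\|\mathbf w-\tilde{\mathbf w}\|+\frac{2\ell_n}{\sqrt n\,a}\big(\|\mathbf t\|+\|\tilde{\mathbf t}\|\big)\Big\},$$

which gives (4.1). ∎

The second lemma records two classical facts about the errors. Let $F$ be the distribution function of $\epsilon_1$, and let $F_n$ be the empirical distribution function of $\epsilon_1,\dots,\epsilon_n$. For $0<u<1$, put $Q(u)=\inf\{x:F(x)\ge u\}$, and define $Q_n$ from $F_n$ in the same way. Let $\mathbf W_n=\mathbf w_n(\boldsymbol\epsilon)$.

**Lemma 2.** With probability 1, (i) $\|\mathbf W_n\|=O(\log n)$, and (ii) $\|Q_n-Q\|_{L^2}\to0$.

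*Proof.* (i) Fix $j$ and put $S_n=\sum_{i\le n}x_{i,j}\epsilon_i$, so that $\mathbf{Var}(S_n)\le nK\sigma^2$. Kolmogorov's inequality gives

$$\mathbf P\Big(\max_{n\le2^k}|S_n|>k2^{k/2}\Big)\le K\sigma^2/k^2.$$

By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. Choosing $k$ with $2^{k-1}<n\le2^k$, we obtain $|S_n|\le(1+\log_2n)\sqrt{2n}$ for all large $n$.

(ii) With probability 1, $F_n\to F$ uniformly and $\int Q_n^2=n^{-1}\sum_{i\le n}\epsilon_i^2\to\sigma^2=\int Q^2$. Suppose that $Q$ is continuous at $u$ and that $x<Q(u)<y$. Then $F(x)<u<F(y)$. For large $n$ the same holds for $F_n$, and so $x<Q_n(u)\le y$. As $Q$ is monotone, it follows that $Q_n\to Q$ almost everywhere. By Fatou's lemma,

$$\limsup_n\int(Q_n-Q)^2=4\sigma^2-\liminf_n\int(Q_n+Q)^2\le0.\qquad∎$$

**Proof of Theorem 1.** Fix a realization of the errors for which both conclusions of Lemma 2 hold.

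*Step 1: signs.* By Lemmas 1(i) and 2(i), $\|\hat{\boldsymbol\beta}_n-\boldsymbol\beta\|=O(n^{-1/2}\log n)$. In view of (2.1), for all large $n$ we have $\|\hat{\boldsymbol\beta}_n-\boldsymbol\beta\|<a_n$, and every nonzero $\beta_j$ has $|\beta_j|\ge2a_n$. If $\beta_j=0$, then $|\hat\beta_{n,j}|<a_n$, so $\tilde\beta_{n,j}=0$. If $\beta_j\ne0$, then $\hat\beta_{n,j}$ has the sign of $\beta_j$ and modulus greater than $a_n$, so $\tilde\beta_{n,j}=\hat\beta_{n,j}$. Hence $\boldsymbol\beta$ and $\tilde{\boldsymbol\beta}_n$ satisfy the hypothesis of Lemma 1(ii) with $a=a_n$, and $\|\tilde{\boldsymbol\beta}_n-\boldsymbol\beta\|<a_n$.

*Step 2: coupling.* Choose a permutation $\pi$ with $\epsilon_{\pi(1)}\le\dots\le\epsilon_{\pi(n)}$, so that $Q_n(u)=\epsilon_{\pi(\lceil nu\rceil)}$. List the residuals in the same order by setting $R_n(u)=r_{\pi(\lceil nu\rceil)}$. Since $r_i-\epsilon_i=\mathbf x_i'(\boldsymbol\beta-\tilde{\boldsymbol\beta}_n)$, Step 1 gives

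$$\|R_n-Q_n\|_{L^2}^2=\frac1n\sum_{i=1}^n(r_i-\epsilon_i)^2\le Ka_n^2.$$

By Lemma 2(ii), therefore, $\|R_n-Q\|_{L^2}\to0$.

On an auxiliary probability space, take independent uniform variables $U_1,\dots,U_n$ on $(0,1)$, and put

$$z_i=Q(U_i),\qquad\tilde z_i=R_n(U_i)-\bar r_n.$$

The $z_i$ are iid with law $F$, and the $\tilde z_i$ are a sample drawn with replacement from the centered residuals. Consequently $\mathbf t=\mathbf t_n(\boldsymbol\beta,\mathbf z)$ has law $G_n$, and $\tilde{\mathbf t}=\mathbf t_n(\tilde{\boldsymbol\beta}_n,\tilde{\mathbf z})$ has law $\tilde G_n$.

*Step 3: comparison.* Let $\mathbf w=\mathbf w_n(\mathbf z)$ and $\tilde{\mathbf w}=\mathbf w_n(\tilde{\mathbf z})$. The differences $z_i-\tilde z_i$ are iid with mean zero, so

$$\|\mathbf w-\tilde{\mathbf w}\|_{L^2}^2=\operatorname{tr}(\mathbf C_n)\,\mathbf{Var}\{Q(U_1)-R_n(U_1)\}\le K\|R_n-Q\|_{L^2}^2\to0.$$

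Also $\|\mathbf w\|_{L^2}^2\le K\sigma^2$. Thus $\mathbf w$ and $\tilde{\mathbf w}$ are bounded in $L^2$ as $n\to\infty$, and by Lemma 1(i) so are $\mathbf t$ and $\tilde{\mathbf t}$. Taking $L^2$ norms in (4.1) gives

$$d_2(\tilde G_n,G_n)\le\|\mathbf t-\tilde{\mathbf t}\|_{L^2}\le\eta^{-1}\|\mathbf w-\tilde{\mathbf w}\|_{L^2}+O\Big(\frac1{\sqrt n\,a_n}\Big)\to0. \tag{4.4}$$

Finally, let $\delta>0$. By (4.4) and Markov's inequality, $\mathbf P(\|\mathbf t-\tilde{\mathbf t}\|\ge\delta)\le\delta$ for all large $n$. This implies $\varrho(\tilde G_n,G_n)\le\delta$. ∎

**Proof of Corollary 1.** For the coupling just constructed, $\|\mathbf E\mathbf t-\mathbf E\tilde{\mathbf t}\|\le\|\mathbf t-\tilde{\mathbf t}\|_{L^2}$, and for all $j,k$,

$$|\mathbf E\,t_jt_k-\mathbf E\,\tilde t_j\tilde t_k|\le\|\mathbf t-\tilde{\mathbf t}\|_{L^2}\big(\|\mathbf t\|_{L^2}+\|\tilde{\mathbf t}\|_{L^2}\big).$$

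Part (i) now follows from (4.4) and the boundedness shown in Step 3.

Under (3.2), $\|\mathbf x_n\|^2/n=\operatorname{tr}(\mathbf C_n)-(1-n^{-1})\operatorname{tr}(\mathbf C_{n-1})\to0$, and hence

$$n^{-1}\max_{i\le n}\|\mathbf x_i\|^2\to0. \tag{4.5}$$

Theorem 2 of Knight and Fu (2000) states that (A.3), (3.2), and (4.5) imply $\mathbf T_n\to\mathbf T_\infty$ in distribution. Under the same conditions, Lindeberg's theorem gives $\mathbf W_n\to\mathbf W$ in distribution. Since also $\mathbf E\|\mathbf W_n\|^2=\sigma^2\operatorname{tr}(\mathbf C_n)\to\mathbf E\|\mathbf W\|^2$, the sequence $\|\mathbf W_n\|^2$ is uniformly integrable. By Lemma 1(i), so is $\|\mathbf T_n\|^2$. The mean and variance of $\mathbf T_n$ therefore converge to those of $\mathbf T_\infty$, and part (ii) follows from Theorem 1 and part (i). ∎
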